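# A Topological Exact Penalty Result for Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the tailored penalty function for a mathematical program with vanishing constraints (MPVC) with continuously differentiable constraints and a locally Lipschitz objective. For each integer $q\ge 0$ we introduce a constraint qualification of order $q$. If it holds at a feasible point, then near that point, and for all large penalty parameters, every strict sublevel set of the penalty function forms a $q$-connected pair with its feasible part. The qualification is also necessary when this property is required uniformly over objectives with Lipschitz constant one and over rescalings of the constraints by factors in any compact subset of $(0,\infty)$. For $q=0$ it is strictly weaker than MPVC-generalized pseudonormality, and the conclusion contains the exact penalty theorem of Hu, Zhang, Chen and Tang. The higher orders extend exact penalization from minimizers to mountain pass levels and other min-max values.

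**Keywords:** Mathematical programs with vanishing constraints, Constraint qualification, Exact penalty, Sublevel sets

## 1. Introduction

This paper concerns the *mathematical program with vanishing constraints*

$$\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & g_i(x)\le 0,\quad i=1,\dots,p;\\ & h_i(x)=0,\quad i=1,\dots,l;\\ & H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,m.\end{aligned}\tag{1.1}$$

The constraint functions are continuously differentiable on $R^n$, and $f$ is locally Lipschitz. The feasible set is denoted by $X$.

Problems of this form arise in structural topology optimization and often violate the standard constraint qualifications [3]. Hoheisel, Kanzow and Outrata [1] therefore proposed the tailored penalty function

$$P_\alpha(x)=f(x)+\alpha r(x),\qquad r(x)=\sum_{i=1}^p g_i(x)^++\sum_{i=1}^l|h_i(x)|+\sum_{i=1}^m \operatorname{dist}_C(G_i(x),H_i(x)).$$

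Here $t^+=\max\{t,0\}$, and $\operatorname{dist}_C$ is the $l_1$-distance to $C=\{(a,b): b\ge0,\ ab\le0\}$. All other norms and distances are Euclidean. They proved that $P_\alpha$ is exact under the MPVC-Mangasarian–Fromovitz constraint qualification (MPVC-MFCQ): a local minimizer of (1.1) is a local minimizer of $P_\alpha$ for large $\alpha$. Building on [4, 5], Hu, Zhang, Chen and Tang [2] obtained the same conclusion under MPVC-generalized pseudonormality.

Other sufficient conditions have since been found. They include MPVC-generalized quasinormality [6, 7], directional quasinormality [8, 9, 11] and the piecewise relaxed constant positive linear dependence condition (piecewise RCPLD) [10]. Each of them works through the local error bound $\operatorname{dist}_X(x)\le\kappa r(x)$, which by itself gives exactness.

Exactness in this sense compares the two problems only at a minimizer. Even under the error bound, the penalty function can have infeasible local minimizers, and it can join regions that the constrained problem keeps apart (Examples 2 and 3). The first effect has been studied for other penalty functions [12, 13]. The topology of the feasible sublevel sets of (1.1) was described by Dorsch, Shikhman and Stein [14] under linear independence and nondegeneracy assumptions. This leads to the question of when $P_\alpha$ reproduces that topology, with one penalty parameter for all levels.

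We answer this question without either assumption. We introduce the *MPVC-dominant quasinormality of order $q$*. Under this condition, any continuous $q$-parameter family of nearby points can be deformed into $X$, with its feasible members fixed and with an arbitrarily small increase of $P_\alpha$. Theorem 3.1 shows that the condition is necessary and sufficient for the resulting exactness property to hold uniformly in the objective and in the scaling of the constraints.

For $q=0$, Theorem 3.1 has a weaker hypothesis and a stronger conclusion than the main theorem of [2]. Its hypothesis also follows from each of the qualifications of [6, 7, 8, 9, 10] named above. It is not weaker than the error bound, which does not suffice for our conclusion. For $q\ge1$ the theorem also covers min-max values, and at the highest order it gives weak homotopy equivalence of the sublevel sets.

The proof uses the deformation viewpoint of nonsmooth critical point theory [15] and the quadratic smoothing of the $l_1$ penalty [17]. Retractions with controlled displacement, similar to ours, appear in [16]. To these tools we add a choice of branches based on dimension theory and a linking argument for necessity.

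## 2. Constraint Qualifications of Order $q$ for MPVC

By the distance formula in [1], $\operatorname{dist}_C(a,b)=(-b)^++(\min\{a,b\})^+$. Let $(a_s,b_s)$, $s=1,\dots,N$, with $N=p+2l+2m$, be the list of the pairs

$$(g_i,g_i),\quad (h_i,h_i),\quad(-h_i,-h_i),\quad(-H_i,-H_i),\quad(G_i,H_i).$$

We call $(G_i,H_i)$ a *vanishing pair* and the others *ordinary pairs*. Then

$$r=\sum_{s=1}^N r_s,\qquad r_s=\varphi_s^+,\qquad \varphi_s=\min\{a_s,b_s\}.$$

Each constraint $g_i\le0$, $h_i=0$ or $(G_i,H_i)\in C$ contributes one or two pairs. If $s\ne s'$ come from the same constraint, then

$$r_s(x)>0\ \Longrightarrow\ \varphi_{s'}(x)\le-r_s(x).\tag{2.1}$$

We first extend the qualifications of [2] by an integer parameter $q\ge0$.

**Definition 2.1** *A vector $(\lambda,\mu,\gamma,\nu)$ is an abnormal multiplier of order $q$ at $x^*\in X$ if*

(i) $\sum_i\lambda_i\nabla g_i(x^*)+\sum_i\mu_i\nabla h_i(x^*)-\sum_i\gamma_i\nabla H_i(x^*)+\sum_i\nu_i\nabla G_i(x^*)=0$;

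(ii) *$\lambda\ge0$, $\nu\ge0$, all products $\lambda_ig_i(x^*)$, $\nu_iG_i(x^*)$, $\gamma_iH_i(x^*)$ vanish, and $\gamma_i\ge0$ whenever $G_i(x^*)<0$;*

(iii) *$\gamma_i\nu_i\le0$ for all $i$, with strict inequality for at most $q$ indices.*

The sign rule $\gamma_i\nu_i\le 0$ is that of T-stationarity, and the number of strict inequalities corresponds to the biactive part of the index in [14].

**Definition 2.2** *The MPVC-generalized pseudonormality of order $q$ holds at $x^*\in X$ if no abnormal multiplier of order $q$ admits a sequence $x^k\to x^*$ with*

$$\sum_i\lambda_ig_i(x^k)+\sum_i\mu_ih_i(x^k)-\sum_i\gamma_iH_i(x^k)+\sum_i\nu_iG_i(x^k)>0\quad\text{for all }k.\tag{2.2}$$

*The MPVC-generalized quasinormality of order $q$ holds if no nonzero abnormal multiplier of order $q$ admits a sequence $x^k\to x^*$ along which each of the terms $\lambda_ig_i$, $\mu_ih_i$, $-\gamma_iH_i$, $\nu_iG_i$ with a nonzero coefficient is positive.*

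Pseudonormality of order $0$ is exactly the hypothesis of [2]. Pseudonormality of every order holds for affine constraints, since the left side of (2.2) is then identically zero. It also holds under MPVC-MFCQ, which excludes nonzero vectors satisfying (i) and (ii).

The next condition disregards a multiplier unless the violations it involves dominate all the others.

**Definition 2.3** *The MPVC-dominant quasinormality of order $q$ holds at $x^*\in X$ if there are no vectors $u,v\in R^N_+$, constant $K\ge1$ and sequence $x^k\to x^*$ such that $S=\{s:u_s+v_s>0\}$ is nonempty and*

(i) $\sum_s\big(u_s\nabla a_s(x^*)+v_s\nabla b_s(x^*)\big)=0$;

(ii) *$u_sv_s>0$ for at most $q$ vanishing pairs;*

(iii) *for all $s\in S$ and all $k$, we have $r_s(x^k)>0$, and*
$$a_s(x^k)\le Kr_s(x^k)\ \text{ if }u_s>0,\qquad b_s(x^k)\le Kr_s(x^k)\ \text{ if }v_s>0;$$

(iv) *$r_{s'}(x^k)/r_s(x^k)\to0$ whenever $s\in S$ and $s'\notin S$.*

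For data satisfying (i)–(iv), put $\Gamma=\sum_s(u_sa_s+v_sb_s)$. By (iii), every function with a positive coefficient in $\Gamma$ vanishes at $x^*$, and $\Gamma(x^k)\ge\sum_{s\in S}(u_s+v_s)r_s(x^k)$. With (i) and (iv), this gives

$$\Gamma(x^*)=0,\qquad\nabla\Gamma(x^*)=0,\qquad 0<r(x^k)=O(\Gamma(x^k)).\tag{2.3}$$

Only indices in $I_{00}(x^*)=\{i:G_i(x^*)=H_i(x^*)=0\}$ can be counted in (ii). Hence the condition of order $|I_{00}(x^*)|$ implies the conditions of all orders.

**Proposition 2.1** *For each order $q$, MPVC-generalized pseudonormality $\Rightarrow$ MPVC-generalized quasinormality $\Rightarrow$ MPVC-dominant quasinormality.*

**Proof.** The first implication follows by adding the positive terms. For the second, take data as in Definition 2.3 and collect coefficients:
$$\Gamma=\sum_i\lambda_ig_i+\sum_i\mu_ih_i-\sum_i\gamma_iH_i+\sum_i\nu_iG_i.$$
By (2.1), each constraint has at most one pair in $S$, so nothing cancels. Thus the multiplier is nonzero, and each term with a nonzero coefficient is positive at $x^k$ and zero at $x^*$.

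If $\gamma_i<0$, then the pair $(G_i,H_i)$ belongs to $S$, and so $G_i(x^*)\ge0$. If $\gamma_i\nu_i\ne0$, then $\gamma_i\nu_i=-u_sv_s$ for this pair. Hence the multiplier is abnormal of order $q$, and quasinormality fails. ∎

A *branch system of order $q$* is obtained from (1.1) by replacing each inequality $G_iH_i\le0$ with $G_i\le0$, with $H_i\le0$, or with both. The last option may be used for at most $q$ indices.

**Proposition 2.2** *Suppose that every branch system of order $q$ solved by $x^*$ has a local error bound at $x^*$. Then the MPVC-dominant quasinormality of order $q$ holds at $x^*$.*

**Proof.** Suppose that data as in Definition 2.3 exist. For a vanishing pair $s\in S$, impose $a_s\le0$ if $u_s>0$, and $b_s\le0$ if $v_s>0$. For a vanishing pair outside $S$, impose the inequality for the function that is smaller at $x^k$. Along a subsequence this choice does not depend on $k$.

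We obtain a branch system of order $q$ whose residual at $x^k$ is $O(r(x^k))$. Hence $x^*$ solves it, and it has solutions $y^k$ with $\|x^k-y^k\|=O(r(x^k))$. Since $\Gamma(y^k)\le0$ and $\nabla\Gamma(x^*)=0$,
$$\Gamma(x^k)\le\Gamma(x^k)-\Gamma(y^k)=o(r(x^k)).$$
This contradicts (2.3). ∎

**Remark 2.1** Piecewise RCPLD gives an error bound for each branch of order $0$ [10], so it implies the dominant quasinormality of order $0$.

Directional quasinormality implies it too. Indeed, take data as in Definition 2.3 with $q=0$. By (2.3), $r(x^k)=o(\|x^k-x^*\|)$. In the vector of constraint values at $x^k$, set to zero the components with a nonzero multiplier, and project the values of the remaining constraints onto their admissible sets. This changes the vector by $O(r(x^k))$, and the multiplier from Proposition 2.1 is a regular normal at the resulting point. A subsequence then violates directional quasinormality as defined in [9, Definition 3.4].

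**Remark 2.2** The new condition is strictly weaker than these sufficient conditions. Take
$$g(x)=x_2,\qquad H(x)=x_2,\qquad G(x)=x_1^2,\qquad x^*=(0,0).$$
The multiplier $\nu=1$, $\lambda=\gamma=0$ and the points $(1/k,1/k^2)$ violate quasinormality, including its directional version. The branch $x_2=0$, $x_1^2\le0$ has no error bound.

Nevertheless, dominant quasinormality of every order holds. If $x_2^k<0$, only the pair $(-H,-H)$ is violated, and (i) fails. If $x_2^k>0$, the pair $(g,g)$ has the largest violation, so it lies in $S$ by (iv). The second component of the sum in (i) is then positive.

## 3. A Topological Exact Penalty Result for MPVC

Let $D^j$ be the closed unit ball of $R^j$. A pair of spaces $(Y,A)$ is *$q$-connected* if, for $0\le j\le q$, every continuous map $(D^j,\partial D^j)\to(Y,A)$ is homotopic relative to $\partial D^j$ to a map into $A$. In that case the relative singular homology groups $\mathsf H_j(Y,A)$ vanish for $j\le q$. If the pair is $q$-connected for all $q$, the inclusion is a weak homotopy equivalence. See [19, Section 4.1].

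**Definition 3.1** *The function $P_\alpha$ is $q$-exact on $U\subset R^n$ if, for every $c\in R$, the pair*
$$\big(U\cap\{P_\alpha<c\},\ \ U\cap X\cap\{f<c\}\big)$$
*is $q$-connected.*

For $q=0$, this says that each point of the first set can be joined within it to a feasible point. In particular, the first set is empty whenever the second is.

A *scaling* $w$ multiplies each function $g_i,h_i,G_i,H_i$ by its own positive constant. It does not change $X$. We mark the scaled objects by a superscript $w$, and write $W_M$ for the set of scalings with all factors in $[1/M,M]$. For $w\in W_M$ we have $r_s/M\le r_s^w\le Mr_s$.

We need three auxiliary results. The first rests on the Eilenberg–Otto theorem [18, Theorem 1.7.9]. It states that, given $q+1$ pairs $(A_s,B_s)$ of disjoint closed sets in a separable metric space of dimension at most $q$, there are open sets $U_s\supset A_s$ and $V_s\supset B_s$, with $U_s\cap V_s=\emptyset$, which together cover the space. Recall also that $\dim D^j=j$ and that passing to a subspace does not increase dimension.

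**Lemma 3.1** *Let $Z$ be a separable metric space with $\dim Z\le q$, and let $(A_s,B_s)$, $s=1,\dots,N$, be pairs of disjoint closed subsets. Then there are continuous functions $\beta_s:Z\to[0,1]$, equal to $0$ on $A_s$ and to $1$ on $B_s$, such that at each point at most $q$ of their values lie in $(0,1)$.*

**Proof.** Take a set $J$ of $q+1$ indices, and choose $U_s,V_s$, $s\in J$, as above. Shrink this finite open cover to a closed cover by sets $A_s'\subset U_s$ and $B_s'\subset V_s$. Replace $A_s,B_s$ by $A_s\cup A_s'$ and $B_s\cup B_s'$, which are still closed and disjoint.

Repeat this for every such $J$, if there is any. Since the sets only grow, in the end each point lies outside $A_s\cup B_s$ for at most $q$ indices. Urysohn's lemma now gives the functions $\beta_s$. ∎

In the next two lemmas, $M\ge1$ is fixed, and $X_0\subset X$ is a nonempty compact set at each point of which the MPVC-dominant quasinormality of order $q$ holds.

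**Lemma 3.2** *There are $\kappa,\delta_0>0$ with the following property. Let $w\in W_M$, $e>0$ and $x\notin X$ with $\operatorname{dist}_{X_0}(x)\le\delta_0$. Put*
$$\theta_s=\min\{r_s^w(x)/e,\,1\},\qquad\Theta=\max_s\theta_s.$$
*Let $\beta\in[0,1]^N$ have at most $q$ entries in $(0,1)$ and satisfy*
$$a_s^w(x)\le\varphi_s^w(x)+e\Theta\ \text{ if }\beta_s<1,\qquad b_s^w(x)\le\varphi_s^w(x)+e\Theta\ \text{ if }\beta_s>0.\tag{3.1}$$
*Then $d=\sum_s\theta_s\big[(1-\beta_s)\nabla a_s^w(x)+\beta_s\nabla b_s^w(x)\big]$ satisfies $\|d\|\ge2\Theta/\kappa$.*

**Proof.** Otherwise there are such data, indexed by $k$, with $\operatorname{dist}_{X_0}(x^k)\to0$ and $d^k/\Theta_k\to0$. Along a subsequence,
$$x^k\to x^*\in X_0,\qquad w^k\to w,\qquad\beta^k\to\beta,\qquad\theta^k/\Theta_k\to\vartheta\ne0.$$
Let $u_s$ be $\vartheta_s(1-\beta_s)$ times the factor that $w$ assigns to $a_s$. Let $v_s$ be $\vartheta_s\beta_s$ times the factor that it assigns to $b_s$. Then $S=\{s:\vartheta_s>0\}$, and (i) of Definition 2.3 holds. The limit $\beta$ has at most $q$ entries in $(0,1)$, which gives (ii).

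For $s\in S$ and large $k$,
$$r_s^{w^k}(x^k)\ge e_k\theta_s^k\ge\tfrac12\vartheta_se_k\Theta_k>0.$$
Together with (3.1) and the bounds on $w^k$, this gives (iii). For $s'\notin S$ we have $\theta^k_{s'}<1$ for large $k$, so $r_{s'}^{w^k}(x^k)=e_k\theta_{s'}^k=o(e_k\Theta_k)$. This gives (iv) and contradicts the assumption at $x^*$. ∎

For a given $\kappa$, define the open neighborhoods of $X_0$

$$U_\delta^w=\{x:\operatorname{dist}_{X_0}(x)+\kappa r^w(x)<\delta\},\qquad\delta>0.\tag{3.2}$$

**Lemma 3.3** *Take $\kappa,\delta_0$ from Lemma 3.2. Let $w\in W_M$, let $Z$ be a compact metric space with $\dim Z\le q$, and let $\xi:Z\to U^w_{\delta_0}$ be continuous. For every $\varepsilon>0$ there is a continuous map $\Xi:Z\times[0,1]\to R^n$ such that $\Xi(z,0)=\xi(z)$, $\Xi(z,1)\in X$, $\Xi(z,\cdot)$ is constant whenever $\xi(z)\in X$, and*

$$\|\Xi(z,t)-\xi(z)\|+\kappa r^w(\Xi(z,t))\le\kappa r^w(\xi(z))+\varepsilon\quad\text{for all }z,t.\tag{3.3}$$

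**Proof.** We omit the superscript $w$. Let $Q=\{\operatorname{dist}_{X_0}\le\delta_0\}$, and let $L$ bound the norms of all $\nabla a_s,\nabla b_s$ on $\{\operatorname{dist}_{X_0}\le\delta_0+1\}$. Set
$$\omega=\min\Big\{1,\frac1{4N\kappa}\Big\},\qquad\tau=\min\Big\{1,\frac1{\kappa N(L+2)^2}\Big\}.$$
For $0<e\le1$ define
$$\psi(t)=\int_0^t\min\{y^+/e,1\}\,dy,\qquad \Psi=\sum_s\psi\circ\varphi_s,\qquad\Phi=\Psi+\sqrt{2Ne\Psi}.$$
Since $0\le r-\Psi\le Ne/2$, we have $\Phi\to r$ uniformly on $Q$ as $e\to0$. Fix $e$ so small that

$$\operatorname{dist}_{X_0}(\xi)+\kappa\Phi(\xi)<\delta_0\ \text{ on }Z,\qquad 2\kappa\max_Q|\Phi-r|+(1+\kappa NL)e\le\varepsilon.\tag{3.4}$$

We also require that the linearizations of all $a_s,b_s$ at any $x\in Q$ have error at most $\omega\|x'-x\|$ when $\|x'-x\|\le e$. Finally, put
$$\sigma(x)=\tau\min\{\max_sr_s(x),\,e\}.$$
In the notation of Lemma 3.2, $\sigma=\tau e\Theta$.

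We first show that, for every continuous $\zeta:Z\to Q$, there is a continuous $\zeta':Z\to R^n$ with

$$\|\zeta'-\zeta\|=\sigma(\zeta),\qquad\kappa\Phi(\zeta')\le\kappa\Phi(\zeta)-\sigma(\zeta).\tag{3.5}$$

On $Z_+=\{z:\zeta(z)\notin X\}$, apply Lemma 3.1 to the disjoint, relatively closed sets
$$A_s=\{b_s(\zeta)-a_s(\zeta)\ge\omega\sigma(\zeta)\},\qquad B_s=\{a_s(\zeta)-b_s(\zeta)\ge\omega\sigma(\zeta)\}.$$
Fix $z\in Z_+$ and write $x=\zeta(z)$, $\beta_s=\beta_s(z)$. If $\beta_s<1$, then $a_s(x)\le\varphi_s(x)+\omega\sigma$. If $\beta_s>0$, then $b_s(x)\le\varphi_s(x)+\omega\sigma$. Thus (3.1) holds, and the vector $d$ of Lemma 3.2 satisfies $\|d\|\ge2\Theta/\kappa>0$. Define
$$\zeta'(z)=x'=x-\sigma\,d/\|d\|,$$
and put $\zeta'=\zeta$ outside $Z_+$. This map is continuous, because $d$ is continuous on $Z_+$ and $\sigma\le r$.

Let $n_s=(1-\beta_s)\nabla a_s(x)+\beta_s\nabla b_s(x)$. Then
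$$\varphi_s(x')\le(1-\beta_s)a_s(x')+\beta_sb_s(x')\le\varphi_s(x)+\Delta_s,\qquad\Delta_s=n_s^T(x'-x)+2\omega\sigma,$$
and $|\Delta_s|\le(L+2)\sigma$. The function $\psi$ is nondecreasing, $\psi'$ has Lipschitz constant $1/e$, and $\psi'(\varphi_s(x))=\theta_s$. Therefore
$$\begin{aligned}\Psi(x')-\Psi(x)&\le\sum_s\Big(\theta_s\Delta_s+\frac{\Delta_s^2}{2e}\Big)\\&\le-\sigma\|d\|+2N\omega\Theta\sigma+\tfrac12N(L+2)^2\tau\Theta\sigma\ \le\ -\frac{\Theta\sigma}{\kappa}.\end{aligned}$$

The concave function $t\mapsto t+\sqrt{2Net}$ has derivative $1+\sqrt{Ne/(2\Psi(x))}$ at $t=\Psi(x)>0$. This derivative is at least $1/\Theta$. For $\Theta=1$ this is clear, and for $\Theta<1$ it follows from $\Psi(x)=\frac e2\sum_s\theta_s^2\le\frac12Ne\Theta^2$. Hence $\Phi(x')\le\Phi(x)-\sigma/\kappa$, which proves (3.5).

Now let $\xi_0=\xi$ and $\xi_{k+1}=\xi_k'$. Summing (3.5) gives

$$\|\xi_k-\xi_i\|+\kappa\Phi(\xi_k)\le\kappa\Phi(\xi_i),\qquad i\le k.\tag{3.6}$$

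By the case $i=0$ and (3.4), each $\xi_k$ takes values in $Q$, so the recursion is well defined.

For each $z$, (3.5) gives $\sum_k\sigma(\xi_k(z))<\infty$. Thus $r(\xi_k(z))\to0$, and $\Phi(\xi_k(z))$ decreases to $0$. By Dini's theorem this convergence is uniform. By (3.6), the maps $\xi_k$ converge uniformly to a continuous map $\xi_\infty:Z\to X$.

Let $\Xi$ interpolate linearly between $\xi_k$ and $\xi_{k+1}$ on $[1-2^{-k},1-2^{-k-1}]$, and put $\Xi(\cdot,1)=\xi_\infty$. Then $\Xi$ is continuous and does not move feasible points. For $t<1$, the point $\Xi(z,t)$ lies within distance $e$ of some $\xi_k(z)$, and the values of $r$ at these two points differ by at most $NLe$. Hence (3.3) follows from (3.4) and (3.6) with $i=0$. For $t=1$ it follows by continuity. ∎

We can now prove the main result. The choice $X_0=\{x^*\}$ gives its local form.

**Theorem 3.1** *Let $X_0\subset X$ be nonempty and compact, and let $q\ge0$ be an integer. The following statements are equivalent.*

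(a) *The MPVC-dominant quasinormality of order $q$ holds at every point of $X_0$.*

(b) *For every $M\ge1$ there are $\kappa,\delta_0>0$ such that $P^w_\alpha$ is $q$-exact on the set $U_\delta^w$ in (3.2) whenever $w\in W_M$, $0<\delta\le\delta_0$, $f$ has Lipschitz constant $L_f$ on $U_\delta^w$, and $\alpha>\kappa L_f$.*

(c) *For every $M\ge1$ there are $\alpha>0$ and a neighborhood $V$ of $X_0$ such that, for every $w\in W_M$ and every $f\in C^\infty(R^n)$ with $\|\nabla f\|\le1$, the function $P_\alpha^w$ is $q$-exact on some set $U\supset V$.*

**Proof.** (a) $\Rightarrow$ (b). Take $\kappa,\delta_0$ from Lemma 3.2. Let $j\le q$, and let $\xi:D^j\to U_\delta^w\cap\{P_\alpha^w<c\}$ be continuous with $\xi(\partial D^j)\subset X$. The homotopy $\Xi$ of Lemma 3.3 is constant on $\partial D^j$ and ends in $X$. By (3.3),
$$\operatorname{dist}_{X_0}(\Xi)+\kappa r^w(\Xi)\le\operatorname{dist}_{X_0}(\xi)+\kappa r^w(\xi)+\varepsilon.$$
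Since $D^j$ is compact, $\Xi$ stays in $U_\delta^w$ if $\varepsilon$ is small. Using $L_f<\alpha/\kappa$, we then obtain

$$P_\alpha^w(\Xi)\le f(\xi)+\frac\alpha\kappa\big(\|\Xi-\xi\|+\kappa r^w(\Xi)\big)\le P_\alpha^w(\xi)+\frac{\alpha\varepsilon}\kappa.\tag{3.7}$$

For small $\varepsilon$ the right side is less than $c$ on $D^j$. This proves (b).

(b) $\Rightarrow$ (c). Take $\alpha=2\kappa$, $V=\{\operatorname{dist}_{X_0}+\kappa Mr<\delta_0\}$ and $U=U_{\delta_0}^w$.

(c) $\Rightarrow$ (a). Suppose that data as in Definition 2.3 exist at some $x^*\in X_0$. We construct scalings and objectives for which the penalty function has an infeasible saddle of index at most $q$ near $x^k$.

By (iv), we can choose positive numbers $\rho_k\to0$ with
$$r_{s'}(x^k)=o(\rho_k)\quad(s'\notin S),\qquad\rho_k=o(r_s(x^k))\quad(s\in S).$$
Let $\mathcal B_k$ be the closed ball with center $x^k$ and radius $\rho_k$. For large $k$, each pair in $S$ is violated throughout $\mathcal B_k$. By (2.1), the other pair of the same constraint, if there is one, is violated nowhere in $\mathcal B_k$.

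Define a scaling $w^k$, constraint by constraint, as follows. The stated identities hold on $\mathcal B_k$ for large $k$.

1. If the constraint has an ordinary pair $s\in S$, its functions get the factor $u_s+v_s$. Then $r_s^{w^k}=u_sa_s+v_sb_s$.

2. If it has a vanishing pair $s\in S$ with $v_s=0$, then $a_s$ gets the factor $u_s$ and $b_s$ gets $2Ku_s$. By (iii), $2Kb_s(x^k)-a_s(x^k)\ge Kr_s(x^k)$, so $r_s^{w^k}=u_sa_s$. The case $u_s=0$ is symmetric.

3. If it has a vanishing pair $s$ with $u_sv_s>0$, choose the two factors so that
$$a_s^{w^k}(x^k)=b_s^{w^k}(x^k)=u_sa_s(x^k)+v_sb_s(x^k).$$
Put $F_s^k=a_s^{w^k}-b_s^{w^k}$ and $\beta_s^k=v_sb_s(x^k)/\big(u_sa_s(x^k)+v_sb_s(x^k)\big)$. Then $u_sa_s+v_sb_s=(1-\beta_s^k)a_s^{w^k}+\beta_s^kb_s^{w^k}$, and hence
$$r_s^{w^k}=u_sa_s+v_sb_s-\max\{-\beta_s^kF_s^k,\ (1-\beta_s^k)F_s^k\}.$$

4. If it has no pair in $S$, its functions get a factor $\varepsilon_0>0$, to be fixed below.

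Let $T$ be the set of pairs in case 3, so $|T|\le q$. For $s\in T$, (iii) gives $a_s(x^k)/b_s(x^k)\in[1/K,K]$. Along a subsequence, the factors in case 3 therefore have positive finite limits, $\beta_s^k\to\beta_s\in(0,1)$, and $\nabla F_s^k(x^k)\to n_s$.

Let $E=\operatorname{span}\{n_s:s\in T\}$ and $j=\dim E\le q$, and let $\pi$ be the orthogonal projection onto $E$. There are constants $0<c_1\le c_2$ such that
$$c_1\|\pi y\|\le\sum_{s\in T}\max\{-\beta_sn_s^Ty,\ (1-\beta_s)n_s^Ty\}\le c_2\|\pi y\|\qquad(y\in R^n).$$
Let $\hat r$ be the unscaled residual of the constraints in case 4, and let $\hat L>0$ be a Lipschitz constant for it near $x^*$. Put $\varepsilon_0=c_1/(2\hat L)$. All $w^k$ now belong to one set $W_M$. Take the corresponding $\alpha$ and $V$ from (c).

On $\mathcal B_k$ we have
$$r^{w^k}=\Gamma-\sum_{s\in T}\max\{-\beta_s^kF_s^k,\ (1-\beta_s^k)F_s^k\}+\varepsilon_0\hat r.$$
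Here $\nabla\Gamma(x^*)=0$, $F_s^k(x^k)=0$, $\hat r\ge0$ and $\hat r(x^k)=o(\rho_k)$. It follows that, uniformly for $\|y\|\le1$,

$$-c_2\|\pi y\|-o(1)\le\frac{r^{w^k}(x^k+\rho_ky)-r^{w^k}(x^k)}{\rho_k}\le-c_1\|\pi y\|+\frac{c_1}2\|y\|+o(1).\tag{3.8}$$

Put $\eta=\min\{1,\alpha c_1/4\}$. By mollification, choose $f_k\in C^\infty(R^n)$ with $f_k\le0$ and $\|\nabla f_k\|\le1$, differing uniformly by $o(\rho_k)$ from $\eta\min\{\|x-x^k\|-\rho_k,\,0\}$. Define
$$P^k=f_k+\alpha r^{w^k},\qquad\tilde P^k(y)=\frac{P^k(x^k+\rho_ky)-P^k(x^k)}{\rho_k}.$$
By (3.8), uniformly for $\|y\|\le1$,

$$\tilde P^k(y)\ge\eta\|y\|-\alpha c_2\|\pi y\|-o(1),\qquad\tilde P^k(y)\le-\eta\|y\|+o(1)\ \text{ if }y\in E.\tag{3.9}$$

Since $\rho_k=o(r^{w^k}(x^k))$, the levels $c_\pm=P^k(x^k)\pm\eta\rho_k/2$ are positive for large $k$. Fix such a $k$ for which $\mathcal B_k\subset V$ and the error terms in (3.9) are smaller than $\eta/4$.

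Take $U$ from (c) for $w^k$ and $f_k$, and put $Y_\pm=U\cap\{P^k<c_\pm\}$. As $f_k\le0$, both sets have the same feasible part $A=U\cap X$. Both pairs $(Y_\pm,A)$ are $q$-connected, so the exact homology sequence of the triple $(Y_+,Y_-,A)$ gives

$$\mathsf H_j(Y_+,Y_-)=0.\tag{3.10}$$

We now work in the coordinates $y=(x-x^k)/\rho_k$. By the second inequality in (3.9), the disc $D=\{y\in E:\|y\|\le1\}$ lies in $Y_+$, and its boundary in $E$ lies in $Y_-$. Put
$$\vartheta=\frac{\eta}{4\alpha c_2}<1,\qquad\Sigma=\{y:\|y\|\le1,\ \|\pi y\|\le\vartheta\}.$$
By the first inequality in (3.9), $\Sigma$ does not meet $Y_-$, and $\Sigma\cap\{\|y\|=1\}$ does not meet $Y_+$.

Let $\hat O=O\cup\{\infty\}$ be the one-point compactification of $O=\{y\in E:\|y\|<\vartheta\}$. This is a $j$-sphere, consisting of two points when $j=0$. Define $\chi:Y_+\to\hat O$ by $\chi(y)=\pi y$ if $\|y\|<1$ and $\|\pi y\|<\vartheta$, and by $\chi(y)=\infty$ otherwise.

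Every boundary point of $\Sigma$ that lies in $Y_+$ satisfies $\|\pi y\|=\vartheta$. Hence $\chi$ is continuous, and it maps $Y_-$ to $\infty$. The composition
$$(D,\partial D)\hookrightarrow(Y_+,Y_-)\xrightarrow{\ \chi\ }(\hat O,\{\infty\})$$
collapses $D\setminus O$ to the base point. It therefore induces an isomorphism between the infinite cyclic groups $\mathsf H_j(D,\partial D)$ and $\mathsf H_j(\hat O,\{\infty\})$. This contradicts (3.10). ∎

The next two corollaries concern the unscaled penalty function. By Proposition 2.1, the case $q=0$ of statement (i) below contains [2, Theorem 3.1].

**Corollary 3.1** *Let the MPVC-dominant quasinormality of order $q$ hold at $x^*\in X$, and let $f$ be Lipschitz near $x^*$. Then there are $\bar\alpha$ and arbitrarily small open neighborhoods $U$ of $x^*$ such that the following hold for all $\alpha>\bar\alpha$.*

(i) *If $x^*$ is a local minimizer of (1.1), then it is a local minimizer of $P_\alpha$.*

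(ii) *Let $Z$ be a nonempty compact metric space with $\dim Z\le q$, and prescribe a map from a subset of $Z$ into $U\cap X$. Taking infima over its continuous extensions,*
$$\inf_{\xi:Z\to U}\ \max_Z\,P_\alpha\circ\xi\ =\inf_{\xi:Z\to U\cap X}\ \max_Z\,f\circ\xi.$$
*In particular, if $q\ge1$, the two problems have the same mountain pass level in $U$ between any two points of $U\cap X$.*

(iii) *If $q\ge|I_{00}(x^*)|$, then the inclusion $U\cap X\cap\{f<c\}\hookrightarrow U\cap\{P_\alpha<c\}$ is a weak homotopy equivalence for every $c$.*

**Proof.** Take $X_0=\{x^*\}$, $M=1$ and the constants of Lemma 3.2. Let $U=U_\delta$ with $\delta$ small, and put $\bar\alpha=\kappa L_f$.

For (i), the set $U\cap X\cap\{f<f(x^*)\}$ is empty. By $0$-exactness, so is $U\cap\{P_\alpha<f(x^*)\}$.

In (ii), the inequality "$\le$" is clear. For the converse, replace $\xi$ by the map $\Xi(\cdot,1)$ of Lemma 3.3 and let $\varepsilon\to0$ in (3.7), whose derivation applies to any such $Z$.

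In (iii), the qualification holds at all orders. The constants of Lemma 3.2 for order $N$ serve for every order, since the bound on the number of entries of $\beta$ in $(0,1)$ is then void. ∎

**Corollary 3.2** *Let $X$ be nonempty and compact, and let the MPVC-dominant quasinormality of order $q$ hold on $X$. Suppose that $\liminf_{\|x\|\to\infty}r(x)>0$ and that $f$ is locally Lipschitz and bounded below. Then for every $\bar c\in R$ there is $\bar\alpha$ such that*
$$\big(\{P_\alpha<c\},\ X\cap\{f<c\}\big)$$
*is $q$-connected for all $\alpha>\bar\alpha$ and $c\le\bar c$.*

**Proof.** Apply Theorem 3.1 with $X_0=X$ and $M=1$. The function $f$ is Lipschitz on the bounded set $U_{\delta_0}$, and $r$ has a positive lower bound outside it. Hence $\{P_\alpha<\bar c\}\subset U_{\delta_0}$ for all large $\alpha$. ∎

**Remark 3.1** Lemma 3.3 with a one-point space $Z$ gives the local error bound. When $m=0$, Proposition 2.2 gives the converse. Thus, for an ordinary nonlinear program, statements (a)–(c) are equivalent, for every $q$, to the local error bound at each point of $X_0$.

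We finish with three examples. The first applies the theorem at a degenerate saddle. The others show that the hypothesis cannot be replaced by the error bound or by a condition of lower order.

**Example 1.** In $R^4$, take the constraints of Remark 2.2 together with $G_2=x_3$ and $H_2=x_4$. Let $f=-x_3-x_4$.

Quasinormality still fails at $0$. The gradients of $G_2$ and $H_2$ are linearly independent and orthogonal to the others, so no pair of the new constraint can lie in $S$. The argument of Remark 2.2 then gives dominant quasinormality of every order.

In any open ball about $0$, the set $X\cap\{f<0\}$ has two components, both convex. One has $x_4=0<x_3$, and the other has $x_3\le0$ and $x_3+x_4>0$. By Corollary 3.1, for small $\delta$ and large $\alpha$, the set $U_\delta\cap\{P_\alpha<0\}$ has exactly two path components, and both are weakly contractible.

**Example 2.** In $R^2$, take $g=x_2$, $H=x_2$ and $G=2(x_1^2-x_2)$. Then $X=\{x_2=0\}$ and $r\ge|x_2|$, so the error bound holds globally.

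Fix $\alpha>0$, and let $f=|x_1-t|$ with $0<t<1/(2\alpha)$. Near $(t,t^2)$,
$$P_\alpha(x)=|x_1-t|+\alpha x_1^2+\alpha|x_2-x_1^2|.$$
Thus $(t,t^2)$ is an infeasible strict local minimizer. As $t$ can be arbitrarily small, no choice of $\alpha$ and of a neighborhood of $0$ gives $0$-exactness for all objectives with Lipschitz constant one.

**Example 3.** Let $m=q+1$ and $x=(t,y)\in R\times R^{2m-1}$, and take
$$(G_1,H_1,\dots,G_m,H_m)=\Big(t^2-\sum_iy_i,\ y_1,\dots,y_{2m-1}\Big).$$
Up to a factor, the only linear relation among these gradients at $0$ is that their sum vanishes. A nonzero abnormal multiplier must therefore have $\gamma_i\nu_i<0$ for all $m$ indices. Hence pseudonormality of order $q$ holds.

The points with $y_i=t^2/(2m)$, $t\downarrow0$, and the choice $u_s=v_s=1$ on the vanishing pairs violate dominant quasinormality of order $q+1$. By Theorem 3.1, statement (b) holds at $0$ for $q$ and fails for $q+1$. Thus all the orders are distinct.

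For $q=0$ the failure can be seen directly, with $f=t$ and no rescaling. For $\varepsilon>0$, the points $(-\varepsilon,0)$ and $(-\varepsilon,\varepsilon^2)$ lie in different components of $X\cap\{f<0\}$. On the segment joining them, $P_\alpha\le-\varepsilon+\alpha\varepsilon^2/2<0$ whenever $\varepsilon<2/\alpha$. Hence no penalty parameter gives $1$-exactness near $0$, although the hypothesis of [2] holds there.
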